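\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}

\title{The Complexity of Filtering L\'evy-driven SDEs\\ without the Compensator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multilevel particle filter of Jasra, Law and Osei takes as input the exact compensator of the jumps it simulates. We determine the cost of filtering when jumps can be sampled but their compensator is not supplied. Suppose that jumps larger than $\delta$ arrive at rate $\cO(\delta^{-\phi})$, $\phi<2$, and have an exponential moment. Suppose that the coefficients, likelihoods and test function are bounded in the H\"older norm of order $s\in[1,2]$, that the likelihoods are bounded away from zero, and that the dimension and the number of observations are fixed. If $s<\phi$, the minimal worst-case cost of mean square error $\eps^2$ is of exact order $\eps^{-2\phi/s}$. If $s\ge\phi$, the cost exponent is $2$. For Lipschitz data and $\phi>1$, the exponent $2\phi$ improves on the exponent $(2+\phi)/(2-\phi)$ known for the multilevel particle filter and on the exponent $6\phi/(4-\phi)$ known for multilevel Monte Carlo with Gaussian correction, although both methods use the compensator. The lower bound applies to every adaptive randomized algorithm that is not given the compensator. For such algorithms we also prove a lower bound of order $\eps^{-2\phi}$ for a fixed knock-out call under L\'evy models with bounded transition densities.
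\end{abstract}

\section{Introduction}

Stochastic differential equations (SDEs) driven by L\'evy processes are standard models for signals and asset prices that jump. Filtering such a signal, or pricing an option on it, means computing an expectation under a law that can rarely be sampled exactly. The difficulty grows with the activity index $\phi\in(0,2)$, for which jumps larger than $\delta$ arrive at rate $\cO(\delta^{-\phi})$.

Jasra, Law and Osei \cite{JLO} proposed a multilevel particle filter (MLPF) for the equation $dY_t=a(Y_{t-})dX_t$. It uses three things about the L\'evy measure $\nu$ of $X$: the rate of the jumps above a threshold, samples of those jumps, and their compensator $F_0^l=\int_{|x|\ge\delta_l}x\,\nu(dx)$. In their experiments $\nu$ is symmetric and the compensator vanishes. It is unavailable when jumps come from a simulator. It is also unavailable when $a(y)x$ is replaced by a general jump coefficient $c(y,x)$, because there is then a different integral at every state. We ask how far the complexity theorem of \cite{JLO} can be improved when it is extended to these situations.

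Multilevel Monte Carlo \cite{Heinrich,Giles} was analysed for L\'evy-driven SDEs by Dereich and Heidenreich \cite{DH}. Dereich \cite{Dereich} improved their rate by a Gaussian correction, under an ellipticity condition on the small jumps. Table~\ref{tab:old} lists the exponents. Both papers cover path-dependent functionals, which we do not. The scheme of \cite{MP} has the exponent of \cite{DH} and accounts for the cost of sampling jumps. Better rates are known when increments of $X$ can be simulated \cite{DL}, or when the data are smooth and moments of $\nu$ are known \cite{BN,KOT}. All of these methods have access to the compensator. Schemes that replace it by a Monte Carlo average are analysed in \cite{GS,DWZ}, which give upper bounds on the strong error. Dereich noted in \cite{Dereich} that no lower bounds were known. We are not aware of an earlier lower bound above $\eps^{-2}$ for this integration problem that is caused by the activity of the jumps.

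\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|c|}\hline
Method & Integrals supplied & Exponent & $\phi=3/2$\\\hline\hline
MLPF \cite[Theorem 3.1, Remark 4.1]{JLO} & compensator & $(2+\phi)/(2-\phi)$ & $7$\\\hline
Truncation \cite{DH} & compensator & $2\phi/(2-\phi)$ & $6$\\\hline
Gaussian correction \cite{Dereich} & compensator, covariance & $6\phi/(4-\phi)$ & $3.6$\\\hline
Theorem \ref{thm:main} (sharp) & neither & $2\phi$ & $3$\\\hline
\end{tabular}
\caption{Exponent of $1/\eps$ in the cost, for Lipschitz data, pure jump noise and $1<\phi<2$.}
\label{tab:old}
\end{table}

We show that, under Assumption \ref{ass} below and for data of smoothness $1\le s<\phi$, the optimal cost without the compensator is $\eps^{-2\phi/s}$ up to constants. The lower bound comes from a lattice effect. A process with $r^{-\phi}$ jumps of size $\pm r$ per unit time stays on a translate of $r\Z$. The compensator determines which translate, and it takes about $r^{-2\phi}$ sampled jumps to find it. A test function of smoothness $s$ separates two translates by $r^s$. The main work is to show that nothing worse can happen. For this we let every sampled jump act a Poisson number of times and compensate itself. The resulting bias has an expansion of any order once the data are smoothed, and the smoothing scale indexes the levels.

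Several ingredients are borrowed. The expansion follows Talay and Tubaro \cite{TT}, and extrapolation is combined with multilevel sampling in \cite{LP}. Smoothing of rough data is used in \cite{Krylov,GNR}. The self-compensated jumps are a random splitting of the generator, similar to the one that is extrapolated for quantum simulation in \cite{Watson}. The lower bounds use Le Cam's two-point method and Bakhvalov's random instances; see \cite{Tsybakov,Novak}.

The results have the following limits. The lower bounds do not apply to algorithms that are given the exact compensator, such as the MLPF itself. We assume an exponential moment for the large jumps, where \cite{JLO,DH,Dereich} assume a second moment. As in \cite{JLO}, constants depend on the number of observations. Our estimator does not resample, and we make no claim about long time horizons.

Section \ref{sec:approx} describes the model and the approximation. Section \ref{sec:ml} gives the multilevel estimator and the main theorem. Section \ref{sec:hard} proves the lower bounds, for partially observed data and for a barrier option. The error estimates are proved in Appendix \ref{app}.

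\section{Approximating the SDE without its Compensator}\label{sec:approx}

\subsection{Model and Assumptions}

Let $W$ be a $d$-dimensional Brownian motion. Let $\tilde N$ be an independent compensated Poisson measure with intensity $dt\,\nu(dx)$, $x\in\R^{d'}\setminus\{0\}$. Consider
\begin{equation}\label{sde}
dY_t=b(Y_t)\,dt+\sigma(Y_t)\,dW_t+\int c(Y_{t-},x)\,\tilde N(dt,dx),\qquad Y_0=y_0\in\R^d .
\end{equation}
The equation of \cite{JLO} has $c(y,x)=a(y)x$. Given likelihoods $G_1,\dots,G_n$ and a test function $f$, the target is the filter
\[
\eta_n(f)=\frac{\zeta_n(f)}{\zeta_n(1)},\qquad \zeta_n(f)=\E\Big[f(Y_n)\prod_{i=1}^nG_i(Y_i)\Big].
\]
We write $|\cdot|$ for the Euclidean norm of vectors and tensors. Put $\|g\|_1=\sup|g|+\mathrm{Lip}(g)$ and, for $1<s\le2$,
\[
\|g\|_s=\sup|g|+\sup|Dg|+\sup_{y\ne y'}\frac{|Dg(y)-Dg(y')|}{|y-y'|^{s-1}} .
\]
Let $\lambda(\delta)=\nu(\{|x|\ge\delta\})$. When $\lambda(\delta)>0$, let $\mu^\delta$ be the normalized restriction of $\nu$ to $\{|x|\ge\delta\}$.

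Fix $d,d',n\ge1$, $\phi\in(0,2)$, $s\in[1,2]$ and $K\ge4/\phi+6/(2-\phi)$. The bound on $K$ only ensures that the examples of Section \ref{sec:hard} are admissible. The class $\cP(\phi,s,K)$ consists of the problems satisfying the following conditions.

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[(i)] $\|b\|_s,\|\sigma\|_s\le K$, and $c$ is measurable with $\|c(\cdot,x)\|_s\le K|x|$ for all $x$.
\item[(ii)] $\lambda(\delta)\le K\delta^{-\phi}$ for $0<\delta\le1$, and $\int|x|^2e^{|x|/K}\nu(dx)\le K$.
\item[(iii)] $\|f\|_s\le K$, $\|G_i\|_s\le K$ and $G_i\ge1/K$ for $i=1,\dots,n$.
\end{itemize}
\end{assumption}

No ellipticity or symmetry is assumed. The letter $C$ denotes a positive finite constant that may change from line to line. It may depend on $d,d',n,\phi,s,K$ and on the orders of the derivatives, moments and expansions involved.

\subsection{Cost}

An algorithm knows $d,d',n,\phi,s,K,y_0$ and $\eps$. It learns about the problem through \emph{queries}, which it may choose adaptively and at random. A query is either
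\begin{itemize}
\item the value of $b$, $\sigma$, $c$, $f$, some $G_i$, or $\lambda$ at one point, or
\item one independent draw from $\mu^\delta$, for a chosen $\delta$.
\end{itemize}
We use the real number model, as in \cite{Dereich}. Queries, arithmetic operations, comparisons, integer parts, elementary functions and uniform random numbers have unit cost. Gaussian variables, and Poisson variables of any mean, then have bounded expected cost \cite[Chapters IX and X]{Devroye}. Our lower bounds count only queries, and our upper bounds count everything.

The \emph{complexity} $\cC(\eps)$ is the infimum of the worst-case expected cost on $\cP(\phi,s,K)$, over the algorithms that estimate $\eta_n(f)$ with mean square error (MSE) at most $\eps^2$ on the whole class.

In the rest of this section and in Section \ref{sec:est} we assume $1\le s<\phi<2$. Level $l\ge0$ has time step and smoothing scale
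\[
h_l=2^{-l},\qquad \rho_l=h_l^{1/(2s)} .
\]

\subsection{Smoothing the Data}

Let $\psi_0(y)=\prod_{i=1}^d\exp(-1/(1-y_i^2))\mathbf 1_{\{|y_i|<1\}}$ and $\psi=\psi_0/\sum_{m\in\Z^d}\psi_0(\cdot-m)$. For a function $g$ on $\R^d$, let $I_mg$ be the affine function that agrees with $g$ at $\rho_lm$ and at $\rho_l(m+e_i)$, $i=1,\dots,d$, where $e_i$ are the unit vectors. Define
\[
g^l(y)=\sum_{m\in\Z^d}\psi(y/\rho_l-m)\,I_mg(y).
\]
One value of $g^l$ needs at most $2^d(d+1)$ values of $g$. We apply this to $b,\sigma,f,G_i$ and to each $c(\cdot,x)$.

\begin{lemma}\label{lem:smooth}
We have $|g^l-g|\le C\|g\|_s\rho_l^s$, $|Dg^l|\le C\|g\|_s$, and $|D^jg^l|\le C\|g\|_s\rho_l^{s-j}$ for $j\ge2$.
\end{lemma}

\begin{proof}
Fix $y$. Let $T$ be the first-order Taylor polynomial of $g$ at $y$, or the constant $g(y)$ if $s=1$. Then $T^l=T$, and $|g-T|\le C\|g\|_s\rho_l^s$ at the grid points that contribute near $y$. Hence $|D^j(g^l-T)(y)|=|D^j(g-T)^l(y)|\le C\|g\|_s\rho_l^{s-j}$ for every $j\ge0$.
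\end{proof}

\subsection{Simulation of Self-compensated Jumps}

Fix a level $l$ and write $\rho=\rho_l$. For $i\ge0$ let $\delta_i=2^{-i}$. Define the shells $S_0=\{|x|\ge1\}$ and $S_i=\{\delta_i\le|x|<2\delta_i\}$, $i\ge1$. Put
\[
\chi(u)=\min\Big\{\frac u\rho,\frac{u^2}{\rho^2}\Big\},\qquad
m_i=\rho^{-\phi}\delta_i^{-\phi}\chi(\delta_i),\qquad
w(x)=\frac{\lambda(\delta_i)}{m_i}\quad(x\in S_i).
\]
Since $1<\phi<2$, the numbers $m_i$ decay geometrically on both sides of $\delta_i\approx\rho$. Therefore
\begin{equation}\label{rate}
\sum_{i\ge0}m_i\le C\rho^{-2\phi}.
\end{equation}
The sum is explicit, and an index with probabilities proportional to $m_i$ can be drawn at bounded cost.

On $S_i$ we have $\chi(|x|)\le4(1+|x|)\chi(\delta_i)$, so $w(x)\chi(|x|)\le4K(1+|x|)\rho^\phi$. By \eqref{rate} and Assumption \ref{ass}(ii), $\int(1+|x|)^p\chi(|x|)\nu(dx)\le C\rho^{-\phi}$ for each $p\ge0$. Consequently
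\begin{equation}\label{key}
\int(1+|x|)^p\,w(x)^j\,\chi(|x|)^{j+1}\,\nu(dx)\le C\rho^{\phi(j-1)}\le C\qquad(j\ge1,\ p\ge0).
\end{equation}

\begin{algo}[Self-compensated jumps at level $l$, with parameter $0<\theta\le1$]\label{alg:noise}
At each point $t\le n$ of a Poisson process of rate $\theta^{-1}\sum_im_i$, do the following.
\begin{enumerate}
\item Draw $i$ with probability proportional to $m_i$. Discard the point if $\lambda(\delta_i)=0$.
\item Draw $x\sim\mu^{\delta_i}$. Discard the point if $x\notin S_i$.
\item Draw $P\sim\mathrm{Poisson}(\theta w(x))$, and give $(t,x)$ the weight $J=P-\theta w(x)$.
\end{enumerate}
Return the signed measure $M^\theta(dt,dx)$ that has mass $J$ at each retained point $(t,x)$.
\end{algo}

When $\theta w(x)$ is small, $P$ is usually zero and the draw contributes only to the compensator. When $\theta w(x)$ is large, one draw stands for many small jumps.

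The retained points form a Poisson measure with intensity $dt\,\nu(dx)/(\theta w(x))$. Given these points, the weights are independent, with mean $0$ and variance $\theta w(x)$. Hence integrals of square-integrable predictable functions $H$ against $M^\theta$ are martingales, and
\begin{equation}\label{iso}
\E\Big|\int_0^t\!\!\int H(u,x)\,M^\theta(du,dx)\Big|^2=\E\int_0^t\!\!\int|H(u,x)|^2\,\nu(dx)\,du .
\end{equation}
We set $M^0=\tilde N$, which also satisfies \eqref{iso}. The value $\theta=0$ is used only in the analysis.

\subsection{Coupled Sampling}

For $\ell\in\{l-1,l\}$ with $\ell\ge0$, start at $Y^\ell_0=y_0$ and set, for $t=0,h_\ell,2h_\ell,\dots$,
\begin{equation}\label{euler}
Y^\ell_{t+h_\ell}=Y^\ell_t+b^\ell(Y^\ell_t)h_\ell+\sigma^\ell(Y^\ell_t)(W_{t+h_\ell}-W_t)
+\int_{(t,t+h_\ell]}\!\int c^\ell(Y^\ell_t,x)\,M^\theta(du,dx).
\end{equation}
Both values of $\ell$ use the same $W$ and the same level-$l$ measure $M^\theta$. Define
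\[
F^{l,\ell}_\theta=f^\ell(Y^\ell_n)\prod_{i=1}^nG_i^\ell(Y^\ell_i),\qquad F^{0,-1}_\theta=0 .
\]
By \eqref{rate} and $\phi>s$, the expected cost of one pair $(F^{l,l}_\theta,F^{l,l-1}_\theta)$ is at most
\begin{equation}\label{cost}
C\big(h_l^{-1}+\theta^{-1}\rho_l^{-2\phi}\big)\le C\,\theta^{-1}h_l^{-\phi/s}.
\end{equation}
The number $\zeta^\ell_n(f)=\E F^{l,\ell}_0$ does not depend on $l$. The next result is proved in Appendix \ref{app}.

\begin{proposition}\label{prop:rates}
Let Assumption \ref{ass} hold with $1\le s<\phi<2$, and let $l\ge0$.
\begin{itemize}
\item[(i)] We have $|\zeta_n^l(f)-\zeta_n(f)|\le Ch_l^{1/2}$, and $\E|F^{l,l}_\theta-F^{l,l-1}_\theta|^2\le Ch_l$ for all $\theta\in[0,1]$.
\item[(ii)] Let $k\ge1$ and $\ell\in\{l-1,l\}$, $\ell\ge0$. There is a polynomial $\pi$ of degree less than $k$ with $\pi(0)=\zeta_n^\ell(f)$ such that
\[
|\E F^{l,\ell}_\theta-\pi(\theta)|\le C\theta^kh_l^{1/2}\qquad\text{for all }\theta\in[0,1].
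\]
\end{itemize}
\end{proposition}

\section{A Multilevel Filter with Optimal Cost}\label{sec:ml}

\subsection{The Estimator}\label{sec:est}

Different levels use different noises, so the means of their increments do not telescope. We restore the telescoping sum, to the accuracy needed, by extrapolating each level to $\theta=0$.

Fix an integer $k$ with $2/k<\phi/s-1$. For $p=1,\dots,k$ let $\omega_p=\prod_{q\le k,\,q\ne p}p/(p-q)$. These are Lagrange weights: $\sum_p\omega_p\pi(\theta/p)=\pi(0)$ for every polynomial $\pi$ of degree less than $k$.

\begin{algo}[Multilevel filter with finest level $L$]\label{alg:ml}\leavevmode
\begin{enumerate}
\item For $l=0,\dots,L$, set $\theta_l=(h_L/h_l)^{1/k}$ and $N_l=\lceil(h_l/h_L)^{1+1/k}\rceil$.
\item Independently for each $l$ and each $p=1,\dots,k$, compute the average $\bar F_{l,p}$ of $N_l$ independent copies of $F^{l,l}_{\theta_l/p}-F^{l,l-1}_{\theta_l/p}$.
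\item Set $\hat\zeta(f)=\sum_{l=0}^L\sum_{p=1}^k\omega_p\bar F_{l,p}$, and compute $\hat\zeta(1)$ in the same way.
\item Return $\hat\eta(f)=\hat\zeta(f)/\max\{\hat\zeta(1),K^{-n}\}$.
\end{enumerate}
\end{algo}

\subsection{Theoretical Result}

\begin{theorem}\label{thm:main}
On the class $\cP(\phi,s,K)$, in the query model of Section \ref{sec:approx}, the following hold for all sufficiently small $\eps$.
\begin{itemize}
\item[(a)] If $1\le s<\phi<2$, then
\[
C^{-1}\eps^{-2\phi/s}\le\cC(\eps)\le C\eps^{-2\phi/s},
\]
and Algorithm \ref{alg:ml} attains the upper bound.
\item[(b)] If $\phi\le s$, then $C^{-1}\eps^{-2}\le\cC(\eps)\le C_\kappa\eps^{-2-\kappa}$ for every $\kappa>0$.
\end{itemize}
\end{theorem}

\begin{proof}
The lower bounds are Proposition \ref{prop:lower}. We prove the upper bound in (a). By Proposition \ref{prop:rates} and the choice of the $\omega_p$,
\[
|\E\hat\zeta(f)-\zeta_n(f)|\le Ch_L^{1/2}+C\sum_{l=0}^L\theta_l^kh_l^{1/2}
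=Ch_L^{1/2}+Ch_L\sum_{l=0}^Lh_l^{-1/2}\le Ch_L^{1/2}.
\]
By independence,
\[
\mathrm{Var}\,\hat\zeta(f)\le C\sum_{l=0}^L\frac{h_l}{N_l}\le Ch_L\sum_{l=0}^L(h_L/h_l)^{1/k}\le Ch_L .
\]
The same bounds hold with $1$ in place of $f$. Since $\zeta_n(1)\ge K^{-n}$ and $|\eta_n(f)|\le K$,
\[
|\hat\eta(f)-\eta_n(f)|\le K^n\big(|\hat\zeta(f)-\zeta_n(f)|+K|\hat\zeta(1)-\zeta_n(1)|\big).
\]
So the MSE is at most $Ch_L$. By \eqref{cost}, the expected cost is at most
\[
C\sum_{l=0}^LN_l\,\theta_l^{-1}h_l^{-\phi/s}
\le Ch_L^{-\phi/s}\sum_{l=0}^L(h_l/h_L)^{1+2/k-\phi/s}\le Ch_L^{-\phi/s},
\]
because the exponent in the last sum is negative. Taking the least $L$ for which the bound on the MSE is at most $\eps^2$ proves (a).

For (b), choose $\phi'\ge\phi$ and $s'\le s$ with $1\le s'<\phi'<2$ and $2\phi'/s'\le2+\kappa$. If $\phi>1$, take $\phi'=\phi$ and $s'$ just below $\phi$. If $\phi\le1$, take $s'=1$ and $\phi'$ just above $1$. Then $\cP(\phi,s,K)\subset\cP(\phi',s',3K)$, and (a) applies.
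\end{proof}

\section{Hard Examples}\label{sec:hard}

All the examples have $d=d'=1$, $b=\sigma=0$, and a jump coefficient that does not depend on the state. In higher dimensions one places them in the first coordinate. We write
\[
\nu_*(dx)=|x|^{-1-\phi}\mathbf 1_{\{0<|x|\le1\}}\,dx
\]
for the truncated stable measure used in the experiments of \cite{JLO}. Each example hides a slightly biased coin.

\begin{lemma}\label{lem:coin}
Let $0<\tau\le1/2$, and consider two problems, possibly random. Suppose that one procedure generates the answers to the queries for both problems from i.i.d.\ signs, using at most one new sign per query. Suppose that the signs have mean $\tau$ for one problem and $-\tau$ for the other. Suppose also that, for some $v$, one target is at least $v+4\eps$ and the other is at most $v-4\eps$, each with probability at least $15/16$. Then an algorithm with MSE at most $\eps^2$ on every realization makes at least $1/(50\tau^2)$ queries in expectation on some realization.
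\end{lemma}

\begin{proof}
Let $q$ be the supremum of the expected number of queries. Consider the event that the algorithm stops within $8q$ queries and returns more than $v$. By the inequalities of Chebyshev and Markov, its probability is at least $1-\frac1{16}-\frac1{16}-\frac18=\frac34$ for the problem with the larger target, and at most $\frac18$ for the other. The event depends on at most $8q$ signs. The relative entropy per sign is $\tau\log\frac{1+\tau}{1-\tau}\le4\tau^2$. Pinsker's inequality gives $\frac58\le4\tau\sqrt q$, so $q>1/(50\tau^2)$.
\end{proof}

\subsection{Partially observed data}

In this subsection $y_0=0$.

\begin{proposition}\label{prop:lower}
Let $\phi\in(0,2)$, $s\in[1,2]$, and let $\eps$ be small. Fix any likelihoods satisfying Assumption \ref{ass}(iii). On each of the following subclasses of $\cP(\phi,s,K)$, an algorithm with MSE at most $\eps^2$ needs $C^{-1}\eps^{-2\phi/s}$ expected queries in the worst case:
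\begin{itemize}
\item[(i)] $c(y,x)=x$, with $\nu$ unknown;
\item[(ii)] $\nu=\nu_*$, with $c(y,x)=c(x)$ unknown.
\end{itemize}
Moreover, $\cC(\eps)\ge C^{-1}\eps^{-2}$.
\end{proposition}

\begin{proof}
For $0<r\le1$ let $f_r(y)=\frac1{100}r^s\sin(2\pi y/r)$. Then $\|f_r\|_s\le1$. Take $f=f_r$ with $r^s=800\eps$.

(i) Let $\tau=r^\phi/(4n)$. Define $\nu_r^\pm$ on $\{r,-r\}$ by
\begin{equation}\label{coin}
\nu_r^\pm(\{r\})=r^{-\phi}\,\frac{1\pm\tau}2,\qquad \nu_r^\pm(\{-r\})=r^{-\phi}\,\frac{1\mp\tau}2 .
\end{equation}
Both measures satisfy Assumption \ref{ass}(ii), and they have the same function $\lambda$. A draw from $\mu^\delta$ is $r$ times a sign of mean $\pm\tau$. The compensator is $\pm r^{1-\phi}\tau=\pm r/(4n)$, so
\[
Y_n\in r\Z\mp r/4,\qquad f(Y_n)=\mp8\eps\quad\text{almost surely}.
\]
Hence $\eta_n(f)=\mp8\eps$, whatever the likelihoods are. Apply Lemma \ref{lem:coin} with $v=0$.

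(ii) Let $\Lambda=\nu_*(\{|x|\ge r\})$, which is at least $r^{-\phi}$ for small $r$, and let $\tau=1/(4n\Lambda)$. Divide $\{r\le|x|\le1\}$ into $m$ cells of equal $\nu_*$-mass. Let $\xi_1,\dots,\xi_m$ be i.i.d.\ signs of mean $\pm\tau$, with average $\bar\xi$. Put $c=r\xi_j$ on the $j$th cell and $c=0$ elsewhere. Then $|c(x)|\le|x|$, and each query reveals at most one new sign. Since $Y_n\in r\Z-n\Lambda r\bar\xi$, we have $\eta_n(f)=-8\eps\sin(2\pi n\Lambda\bar\xi)$. This tends to $\mp8\eps$ in probability as $m\to\infty$. Apply Lemma \ref{lem:coin} with $m$ large.

For the last claim, use \eqref{coin} with $r=1$ and $\tau$ free, together with $c(y,x)=x$, $G_i\equiv1$ and $f=\sin$. Then
\[
\eta_n(f)=\mp e^{-n(1-\cos1)}\sin\big(n\tau(1-\sin1)\big),
\]
and Lemma \ref{lem:coin} applies with $\tau=C\eps$.
\end{proof}

\begin{remark}
The bound in (i) survives if the algorithm is told the exact variance of the jumps below every threshold, and every compensator up to an error $r/(4n)=\cO(\eps^{1/s})$. Indeed, the variances agree for $\nu_r^\pm$, and the compensators may be reported as $0$.

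Atoms and finite activity are also inessential. Multiply each jump by an independent uniform variable on $[1,1+\kappa]$, and add $\kappa\nu_*$ to the L\'evy measure. This changes $(Y_1,\dots,Y_n)$ by $o(1)$ in $L^2$ as $\kappa\to0$. For small $\kappa$ the proof therefore applies to these measures, which are absolutely continuous and have Blumenthal--Getoor index $\phi$.
\end{remark}

These examples depend on $\eps$. The theorem of \cite{JLO}, on the other hand, concerns a fixed problem and lets the constants depend on it. That freedom does not lower the exponent.

\begin{proposition}\label{prop:fixed}
Let $1\le s<\phi<2$ and $0<\gamma<2\phi/s$. No family of algorithms, indexed by $\eps\in(0,1)$, has the following property: for each problem in $\cP(\phi,s,K)$ there is $A<\infty$ such that, for all $\eps$, the MSE is at most $A^2\eps^2$ and the expected cost is at most $A\eps^{-\gamma}$.
\end{proposition}

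\begin{proof}
Let $r_j=2^{-(j+1)!}$ for $j\ge1$. For $\xi\in\{+1,-1\}^{\mathbb N}$ take
\[
\nu_\xi=\sum_j\nu_{r_j}^{\xi_j},\qquad f=\sum_j2^{-j}f_{r_j},\qquad c(y,x)=x,\qquad G_i\equiv1,
\]
where $\nu_{r_j}^\pm$ is given by \eqref{coin} with $\tau=r_j^\phi/(4n)$. Comparison with geometric series shows that these problems belong to $\cP(\phi,s,K)$.

We estimate the effect on $\E f(Y_n)$ of flipping $\xi_j$, uniformly in the other signs, as $j\to\infty$. Write $Y_n$ as a sum of independent components, one for each $r_i$.
\begin{itemize}
\item The components with $i<j$ lie in $r_j\Z$. Those with $i>j$ have total variance $\cO(r_{j+1}^{2-\phi})=o(r_j^2)$. Hence $\E f_{r_j}(Y_n)=(-\xi_j+o(1))r_j^s/100$.
\item The terms of $f$ with $i>j$ have sum $\cO(r_{j+1})=\cO(r_j^{j+2})$.
\item The sum of the terms of $f$ with $i<j$ has second derivative at most $1/r_{j-1}=r_j^{-1/(j+1)}$. The two laws of $Y_n$ arise from one common law by adding an independent centred variable $\pm r_j(P-\frac14)$, where $P$ is Poisson with mean $\frac14$. So the expectation of this sum changes by at most $r_j^{2-1/(j+1)}$.
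\end{itemize}
Since $s<2$ and $2^{-j}=r_j^{o(1)}$, flipping $\xi_j$ changes the target by $r_j^{s+o(1)}$.

Suppose that such a family exists. Choose $s'\in(s,2\phi/\gamma)$ and put $\eps_j=r_j^{s'}$. For some $A$, the set of $\xi$ for which both bounds hold with constant $A$ at every $\eps_j$ has positive measure under fair coin tossing. Approximating this set by cylinder sets shows that, for every large $j$, it contains two points that differ only in coordinate $j$. For large $j$ their targets differ by more than $8A\eps_j$. Lemma \ref{lem:coin}, applied to the signs of the jumps of size $r_j$, gives $Ar_j^{-s'\gamma}\ge C^{-1}r_j^{-2\phi}$. This fails for large $j$.
\end{proof}

\subsection{Barrier Option}

The test functions above oscillate. An ordinary barrier detects the lattice as well. Take the contract priced in \cite[Section 4.2]{JLO}, written on $Y=1+X$, where $X$ is the pure jump L\'evy martingale with L\'evy measure $\nu$:
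\[
V(\nu)=\E\Big[(Y_n-\tfrac54)^+\prod_{i=1}^n\mathbf 1_{[0,5]}(Y_i)\Big].
\]
To exclude obstructions caused by mass concentrated at the barrier, we require a bounded transition density.

\begin{proposition}\label{prop:barrier}
Let $1<\phi<2$ and $n\ge1$. There is $K<\infty$ with the following property for all small $\eps$. Suppose that an algorithm accesses $\nu$ only through $\lambda$ and draws from the $\mu^\delta$. Suppose that it estimates $V(\nu)$ with MSE at most $\eps^2$ whenever $\nu$ satisfies Assumption \ref{ass}(ii) and $X_1$ has a density bounded by $K$. Then it needs $C^{-1}\eps^{-2\phi}$ expected queries in the worst case.
\end{proposition}

\begin{proof}
\emph{The models.} Let $r=2/m$ with $m$ large and odd. The lattice $1+r\Z$ contains $5$, while $0$ lies midway between two of its points. Put $X^\pm=Z'+Z''+R^\pm$ with independent summands, defined as follows.
\begin{itemize}
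\item The L\'evy measure of $Z'$ has mass $\alpha r^{-\phi}|j|^{-1-\phi}$ at $jr$, for integers $1\le|j|\le1/r$. The constant $\alpha>0$ is so small that $\mathrm{Var}\,Z'_n\le1/8$ for all $r$.
\item $Z''$ is a compound Poisson process of rate $1$, with jumps uniform on $(r\Z\cap[-5,5])\setminus\{0\}$.
\item $R_t^\pm=\pm r(P_{\kappa t}-\kappa t)+\kappa^2r\,\Xi_t$. Here $P$ is a standard Poisson process, $\Xi$ is an independent symmetric pure jump process with L\'evy measure $\nu_*$, and $\kappa\in(0,1/(4n))$ is chosen below.
\end{itemize}
Assumption \ref{ass}(ii) holds with a constant independent of $r$. The two L\'evy measures differ only in the sign of the jumps of size $r$, whose mean is $\pm\tau$ with
\[
\tau=\kappa/(2\alpha r^{-\phi}+\kappa)\le Cr^\phi .
\]

\emph{Densities.} Let $Z=Z'+Z''$. For $\pi\le|u|\le\pi/r$, the bound $1-\cos v\ge2v^2/\pi^2$ on $[-\pi,\pi]$ gives
\[
-\log|\E e^{\mathrm iuZ_1}|\ge C^{-1}r^{2-\phi}u^2\sum_{1\le j\le\pi/(r|u|)}j^{1-\phi}\ge C^{-1}|u|^\phi .
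\]
Fourier inversion on $r\Z$ yields
\begin{equation}\label{atoms}
\bbP(Z_i=z)\le Cr\qquad(i\ge1,\ z\in\R).
\end{equation}
The characteristic function of $\Xi_1$ is a Schwartz function, hence so is its density $p$. By \eqref{atoms}, $X_1^\pm$ has a density bounded by $C\kappa^{-2}\sup_x\sum_{j\in\Z}p(x+j/\kappa^2)$. This is finite and does not depend on $r$.

\emph{The price gap.} For $u\in\R^n$, let $v(u)$ be the price when $Y_i=1+Z_i+u_i$. The payoff is bounded, and the knock-out events for $u$ and $0$ differ only if some $1+Z_i$ is within $|u|$ of a barrier. Thus \eqref{atoms} gives
\begin{equation}\label{crude}
|v(u)-v(0)|\le C(r+|u|).
\end{equation}
Now let $u\in(-r/2,0)^n$ and $u'\in(0,r/2)^n$. Under $u$, the option survives exactly when all $1+Z_i$ lie in $[0,5]$. Under $u'$, it survives exactly when they all lie in $[0,5)$. Hence
\begin{equation}\label{gap}
v(u)-v(u')\ge\tfrac{15}4\,\bbP(E)-|u|-|u'|,\qquad
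E=\{1+Z_i\in[0,5]\text{ for }i<n,\ Z_n=4\}.
\end{equation}
By Kolmogorov's inequality, $\max_{i\le n}|Z'_i|\le1/2$ with probability at least $1/2$. In that case $E$ occurs if $Z''$ has exactly one jump in $[0,n]$, at a time in $(n-1,n]$ and of size $4-Z'_n$. So $\bbP(E)\ge e^{-n}r/20$.

The event $\{P_{\kappa n}=0,\ \max_{i\le n}|\Xi_i|<1/\kappa\}$ has probability at least $1-C\kappa$. On it, $R_i^+\in(-2n\kappa r,0)$ and $R_i^-\in(0,2n\kappa r)$ for $i=1,\dots,n$, so \eqref{gap} applies. On its complement use \eqref{crude}, the bound $\E|R_i^\pm|^2\le Cr^2$ and the Cauchy--Schwarz inequality. The two prices therefore differ by at least
\[
\big(\tfrac3{16}e^{-n}-C\sqrt\kappa\big)\,r,
\]
with $C$ independent of $\kappa$ and $r$. Fix $\kappa$ so that the bracket is positive. Then choose $r$ of order $\eps$ so that the gap is at least $8\eps$, and apply Lemma \ref{lem:coin}.
\end{proof}

The barrier payoff does not satisfy Assumption \ref{ass}(iii), and we do not prove a matching upper bound for it.

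\appendix

\section{Theoretical results}\label{app}

We prove Proposition \ref{prop:rates}. Fix $l$ and $\ell\in\{l-1,l\}$ with $\ell\ge0$, and write $h=h_\ell$ and $\rho=\rho_l$. Since $1\le\rho_\ell/\rho\le\sqrt2$, the bounds of Lemma \ref{lem:smooth} hold for $g^\ell$ with this $\rho$. Note that $\rho^{2s}=h_l\le h\le2h_l$.

\begin{proof}[Proof of Proposition \ref{prop:rates}(i)]
Let $\bar Y$ solve \eqref{sde} with $\tilde N$ replaced by $M^\theta$. For $\theta>0$ this is a Lipschitz SDE driven by the Poisson measure of the triples $(t,x,J)$. Extend \eqref{euler} to continuous time by freezing the coefficients at the last grid point $\underline t$. Boundedness of the coefficients and \eqref{iso} give $\E|Y^\ell_t-Y^\ell_{\underline t}|^2\le Ch$. By Lemma \ref{lem:smooth},
\[
|c^\ell(y,x)-c(y',x)|\le C|x|\,(|y-y'|+\rho^s),
\]
and similar bounds hold for $b$ and $\sigma$. So by \eqref{iso}, the function $e(t)=\E|Y_t^\ell-\bar Y_t|^2$ satisfies $e(t)\le C\int_0^t(e(u)+h+\rho^{2s})\,du$ on $[0,n]$. Gronwall's lemma gives $e\le Ch_l$. The functions $f$ and $G_i$ are bounded and Lipschitz, so another use of Lemma \ref{lem:smooth} gives
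\[
\E\Big|F^{l,\ell}_\theta-f(\bar Y_n)\prod_{i=1}^nG_i(\bar Y_i)\Big|^2\le Ch_l .
\]
The case $\theta=0$ is the bias bound. The process $\bar Y$ is the same for both values of $\ell$, which gives the second bound when $l\ge1$. For $l=0$ it holds because $F_\theta^{0,0}$ is bounded.
\end{proof}

For part (ii), put $a_1=1$ and $a_j=\rho^{s-j}$ for $j\ge2$. Call a smooth function $u$
\begin{itemize}
\item \emph{regular} if $|u|\le C_0$ and $|D^ju|\le C_ja_j$ for all $j\ge1$;
\item \emph{small} if $|D^ju|\le C_j\rho^{s-j}$ for all $j\ge0$.
\end{itemize}
When we say that an operation produces a regular or small function, we mean that the new constants depend only on those of the input and on the fixed parameters. In particular, they do not depend on $l$ or $\theta$. Small functions are regular, and products of regular functions are regular. By Lemma \ref{lem:smooth}, $f^\ell$ and $G_i^\ell$ are regular.

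By the chain rule, $D^j(g\circ T)$ is a sum of terms $D^qg(T)[D^{j_1}T,\dots,D^{j_q}T]$ with $j_i\ge1$ and $j_1+\dots+j_q=j$. For such indices,
\begin{equation}\label{weights}
a_q\,a_{j_1}\cdots a_{j_q}\le a_j .
\end{equation}
Indeed, $a_i=\rho^{1-i}\rho^{(s-1)\mathbf 1\{i\ge2\}}$ and $(1-q)+\sum_i(1-j_i)=1-j$. If $j\ge2$, then at least one of $q,j_1,\dots,j_q$ is at least $2$.

Write one step of \eqref{euler} as $y\mapsto y+\Delta_\theta(y)$, and let $Q_\theta u(y)=\E u(y+\Delta_\theta(y))$.

\begin{lemma}\label{lem:stable}
If $u$ is regular, then so is $Q_0^iu$, uniformly in $0\le i\le n/h$.
\end{lemma}

\begin{proof}
The field $\Delta_0$ is a locally finite combination of fixed smooth functions with random coefficients, so it is smooth. For $p\ge2$ and deterministic $g$, Kunita's inequality \cite[Theorem 4.4.23]{Applebaum} states that
\[
\E\Big|\int_0^h\!\!\int g\,d\tilde N\Big|^p\le C\Big(h\int|g|^2d\nu\Big)^{p/2}+Ch\int|g|^pd\nu .
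\]
With Lemma \ref{lem:smooth} and Assumption \ref{ass}(ii), this gives
\begin{equation}\label{moments}
|\E D^j\Delta_0(y)|\le Cha_j,\qquad \E|D^j\Delta_0(y)|^p\le Cha_j^p\qquad(j\ge1,\ p\ge2).
\end{equation}
Let $\Phi_i(y)$ be the chain after $i$ steps from $y$. We claim that
\begin{equation}\label{flow}
\E|D^j\Phi_i(y)|^p\le Ca_j^p\qquad(j\ge1,\ p\ge2,\ i\le n/h).
\end{equation}
We argue by induction on $j$. Let $V_i=D^j\Phi_i(y)$ and $\xi_i=V_{i+1}-V_i$. Then $\xi_i=D^j(\Delta\circ\Phi_i)(y)$, where $\Delta$ is a copy of $\Delta_0$ independent of the past. Let $U_i$ be the sum of $a_q|D^{j_1}\Phi_i|\cdots|D^{j_q}\Phi_i|$ over the terms of the chain rule with $q\ge2$. For $j=1$ there are no such terms. The induction hypothesis, H\"older's inequality and \eqref{weights} give $\E U_i^p\le Ca_j^p$. Writing $\E_i$ for expectation given the past, \eqref{moments} gives
\[
|\E_i\xi_i|\le Ch(|V_i|+U_i),\qquad \E_i|\xi_i|^{p'}\le Ch(|V_i|+U_i)^{p'}\quad(p'=2,p).
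\]
Insert these bounds in the elementary inequality
\[
|v+\xi|^p\le|v|^p+p|v|^{p-2}\langle v,\xi\rangle+C(|v|^{p-2}|\xi|^2+|\xi|^p).
\]
We obtain $\E|V_{i+1}|^p\le(1+Ch)\E|V_i|^p+Cha_j^p$. Since $|V_0|\le Ca_j$, this proves \eqref{flow}.

The bounds \eqref{flow} are uniform in $y$, so we may differentiate $Q_0^iu(y)=\E u(\Phi_i(y))$ under the expectation. The chain rule, \eqref{flow} and \eqref{weights} then give $|D^jQ_0^iu|\le Ca_j$.
\end{proof}

\begin{lemma}\label{lem:step}
There are linear operators $E_1,E_2,\dots$, independent of $\theta$, that map regular functions to small functions and have the following property. For $k\ge1$, $\theta\in(0,1]$ and regular $u$,
\[
\sup_y\Big|Q_\theta u(y)-Q_0u(y)-h\sum_{j=1}^{k-1}\theta^jE_ju(y)\Big|\le Ch\,\theta^k\rho^s .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: powers of the generator of one jump.} For a function $g(y,z)$ on $\R^d\times\R^d$, define
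\[
A_xg(y,z)=g\big(y,z+c^\ell(y,x)\big)-g(y,z)-D_zg(y,z)\,c^\ell(y,x).
\]
Let $|g|_m=\max_{0\le j\le m}\rho^j\sup|D^jg|$, with derivatives in both variables. Leibniz's rule gives $|gg'|_m\le C|g|_m|g'|_m$. By Lemma \ref{lem:smooth}, $|c^\ell(\cdot,x)|_m\le C|x|$. For $v\in[0,1]$, the map $T_v(y,z)=(y,z+vc^\ell(y,x))$ satisfies $|D^jT_v|\le C(1+|x|)\rho^{1-j}$ for $j\ge1$. Hence $|g\circ T_v|_m\le C(1+|x|)^m|g|_m$. The identities
\[
A_xg=\int_0^1\big((D_zg)\circ T_v-D_zg\big)c^\ell\,dv=\int_0^1(1-v)\,\big((D_z^2g)\circ T_v\big)[c^\ell,c^\ell]\,dv
\]
now give
\[
|A_xg|_m\le C(1+|x|)^m\min\big\{|x|\,|D_zg|_m,\ |x|^2|D_z^2g|_m\big\}.
\]
The operators $A_x$ and $D_z$ commute, so either bound can be iterated. If $g$ is regular, then $|D_z^jg|_m\le C\rho^{s-j}$ for $j\ge2$. Therefore
\begin{equation}\label{powers}
|A_x^jg|_m\le C(1+|x|)^{jm}\chi(|x|)^j\rho^s\qquad(j\ge2).
\end{equation}
By \eqref{key} and \eqref{powers}, the operators
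\[
B_j=\frac1{(j+1)!}\int w(x)^jA_x^{j+1}\,\nu(dx),\qquad j\ge1,
\]
map regular functions of $(y,z)$ to small functions of $(y,z)$.

\emph{Step 2: expansion of the generator.} Freeze $y$ and act on functions of $z$. Then $A_x$ generates the process $(P_t-t)c^\ell(y,x)$, where $P$ is a standard Poisson process. Its semigroup $e^{tA_x}$ commutes with $D_z$ and does not increase the supremum norm. The jump part of $\Delta_\theta(y)$ is the value at time $h$ of a L\'evy process $Z^\theta$. By Algorithm \ref{alg:noise}, its generator is
\[
\mathcal L_\theta=\int\frac{e^{\theta w(x)A_x}-I}{\theta w(x)}\,\nu(dx)\quad(\theta>0),\qquad
\mathcal L_0=\int A_x\,\nu(dx).
\]
Taylor's formula for $e^{tA_x}$ gives
\begin{equation}\label{gen}
\mathcal L_\theta-\mathcal L_0=\sum_{j=1}^{k-1}\theta^jB_j+\theta^kR_\theta,\qquad
R_\theta=\int\!\!\int_0^1\frac{(1-v)^k}{k!}\,w^k\,e^{v\theta wA_x}A_x^{k+1}\,dv\,\nu(dx).
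\end{equation}
By \eqref{key} and \eqref{powers}, $R_\theta$ maps regular functions of $z$ to small functions of $z$, uniformly in $y$ and $\theta$. So does $\theta^{-1}(\mathcal L_\theta-\mathcal L_0)$.

\emph{Step 3: expansion of the transition.} Keep $y$ frozen, and take $W$, $Z^\theta$ and $Z^0$ independent. For $v\in[0,1]$ put
\[
\Theta_v=y+b^\ell(y)h+\sigma^\ell(y)W_h+Z^\theta_{vh}+Z^0_{(1-v)h},\qquad H(v)=\E u(\Theta_v).
\]
Then $H(0)=Q_0u(y)$ and $H(1)=Q_\theta u(y)$. The two convolution semigroups commute, and all derivatives of $u$ are bounded. Hence
\[
H^{(q)}(v)=h^q\,\E\big[(\mathcal L_\theta-\mathcal L_0)^qu(\Theta_v)\big].
\]
In particular $|H^{(k)}|\le Ch^k\theta^k\rho^s$. Expand $H(1)$ about $0$ to order $k-1$ and substitute \eqref{gen}. Each term that carries a power $\theta^j$ with $j\ge k$ is bounded by $Ch\theta^k\rho^s$. The other terms add up to $Q_0u(y)+h\sum_{j=1}^{k-1}\theta^jE_ju(y)$, where
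\[
E_ju(y)=\sum_{q=1}^j\frac{h^{q-1}}{q!}\sum_{j_1+\dots+j_q=j}\E\Big[(B_{j_1}\cdots B_{j_q}u)\big(y,\,y+\Delta_0(y)\big)\Big].
\]
Here $u$ is regarded as the function $(y,z)\mapsto u(z)$.

By Step 1, each $B_{j_1}\cdots B_{j_q}u$ is small in both variables. By \eqref{moments}, the $i$th derivative of $y\mapsto(y,y+\Delta_0(y))$ has $L^p$ norm at most $C\rho^{1-i}$, for all $i\ge1$ and $p\ge2$. The chain rule and H\"older's inequality show that $E_ju$ is small.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rates}(ii)]
For $1\le i\le n/h$, let $g_i=G^\ell_{ih}$ if $ih$ is an integer, and $g_i=1$ otherwise. Put $\mathcal T_i^\theta u=Q_\theta(g_iu)$ and
\[
\Psi_\theta(m,u)=\mathcal T_1^\theta\cdots\mathcal T_m^\theta u\,(y_0),\qquad 0\le m\le n/h .
\]
At most $n$ of the $g_i$ differ from $1$, so $|\Psi_\theta(m,u)|\le C\sup|u|$. Also $\E F_\theta^{l,\ell}=\Psi_\theta(n/h,f^\ell)$.

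We prove the following claim by induction on $k$. For regular $u$ and $m\le n/h$, the function $\theta\mapsto\Psi_\theta(m,u)$ is within $C\theta^k\rho^s$ of a polynomial of degree less than $k$ whose constant term is $\Psi_0(m,u)$.

The functions $u_i=g_i\,\mathcal T^0_{i+1}\cdots\mathcal T^0_mu$ do not depend on $\theta$. They are regular by Lemma \ref{lem:stable}, applied at most $n+1$ times. A telescoping sum and Lemma \ref{lem:step} give
\begin{align*}
\Psi_\theta(m,u)-\Psi_0(m,u)&=\sum_{i=1}^m\Psi_\theta\big(i-1,(Q_\theta-Q_0)u_i\big)\\
&=h\sum_{i=1}^m\sum_{j=1}^{k-1}\theta^j\,\Psi_\theta(i-1,E_ju_i)+\cO(\theta^k\rho^s),
\end{align*}
where we used $mh\le n$. For $k=1$ this is the claim. For $k>1$, each $E_ju_i$ is small, hence regular. The induction hypothesis at order $k-j$ replaces $\Psi_\theta(i-1,E_ju_i)$ by a polynomial of degree less than $k-j$, with error at most $C\theta^{k-j}\rho^s$. Summing over $i$ and $j$ proves the claim. Since $\rho^s=h_l^{1/2}$, the proposition follows.
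\end{proof}

\end{document}
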